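# Efficient Counterfactual Learning from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How little is needed to prove that weighting by an estimated propensity score is efficient? We give an elementary proof of the main theorem of Narita, Yasui, and Yata (2019). It rests on one exact identity for the value of a policy, together with the Cauchy–Schwarz and Chebyshev inequalities. The original statement leaves its regularity conditions implicit, and it is false without them. We make them explicit in a form that is necessary as well as sufficient. For sieve least squares and sieve logit scores, a second short argument proves efficiency directly, without assuming these conditions.

## 1 Introduction

A bandit log reveals only the rewards of the actions that were played. To evaluate another policy, one can weight each reward by the inverse probability of the logged action. Narita, Yasui, and Yata (2019), henceforth NYY, recommend estimating this probability even when it is known. Their Theorem 1, which builds on Hirano, Imbens, and Ridder (2003), says that the resulting estimator and its self-normalized version attain the semiparametric efficiency bound.

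NYY compute the bound from a tangent set, following Hahn (1998). They then obtain the variance of their estimator from the two-step GMM theory of Ackerberg et al. (2014), which rests on Newey's (1994) formula for regular, asymptotically linear estimators.

The shortest earlier route we know omits the GMM step. In an unrestricted model, all regular, asymptotically linear estimators have the same influence function (van der Vaart 1991; Newey 1994; Chen and Santos 2018; see Chen and Xie 2025 for treatment models). Written out, that route still needs a pathwise derivative of the policy value, a local asymptotic normality expansion, and Le Cam's third lemma.

**Method.** We keep Newey's idea of perturbing the distribution of the data, but dispense with these three tools. The change in the policy value is computed exactly, so no likelihood is factored and no score is decomposed. The estimator's bias under a perturbation is then a linear function of the perturbation. Chebyshev's inequality bounds this function on a whole vector space, so it is zero.

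> **Theoretical Result 1.** For any propensity score estimator, asymptotic linearity and locally uniform $\sqrt T$-consistency of the value estimator imply efficiency. Both conditions are also necessary.

These conditions follow from the ones behind Newey's formula. They cannot be omitted: NYY's displayed statement asks only that the score estimator be consistent, and Section 3.1 refutes that literal reading.

Like NYY's theorem, Result 1 takes a large-sample approximation as given. Our second result derives it for the two score estimators that NYY define explicitly.

> **Theoretical Result 2.** Sieve least squares and sieve logit scores that converge faster than $T^{-1/4}$ give efficient value estimators, under conditions on the dimension and approximation error of the sieve.

Results of this kind are due to Hirano, Imbens, and Ridder (2003), Chen, Hong, and Tarozzi (2008), and Cattaneo (2010). Our conditions are closest to those of Cattaneo, Jansson, and Ma (2019) for least squares. They, and Su et al. (2023) for the logit, carry out a second-order analysis that also identifies the bias from using too many regressors. For efficiency alone, two projections suffice, and they handle both estimators at once.

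Several ingredients are borrowed. The function in our identity is the augmented weighting score of Robins, Rotnitzky, and Zhao (1994), and the identity combines the two halves of its double robustness (Scharfstein, Rotnitzky, and Robins 1999). Van der Laan (1995) uses a related exact identity in convex models. Splitting a weighting error into noise and imbalance is standard (e.g., Hirshberg and Wager 2021). So is controlling the imbalance by score or normal equations (Ertefaie, Hejazi, and van der Laan 2023; Han and Ding 2026).

## 2 Setup

### 2.1 Data Generating Process

We use the i.i.d. model to which NYY reduce their batched bandit. The log consists of $T$ independent copies $Z_t$ of $Z=(X,D,Y)\sim P$. Here $X$ is the context, $D=(D_0,\dots,D_m)'$ is the indicator vector of the chosen action, and $Y=\sum_aD_aY(a)$ is the reward. Given $X$, the action is independent of the potential rewards $Y(\cdot)$. Write
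$$p_a(X)=\mathbb E[D_a|X],\qquad \mu_a(X)=\mathbb E[Y(a)|X],\qquad \sigma_a^2(X)=\mathbb V[Y(a)|X].$$
The vector $p=(p_0,\dots,p_m)'$ is the *logging policy*, or *propensity score*. We usually drop the argument $X$. Sample averages are denoted by $\mathbb P_T$, and unlabelled expectations are under $P$.

### 2.2 Parameters of Interest

A counterfactual policy is a bounded measurable function $\pi=(\pi_0,\dots,\pi_m)'$ of the context. It may be degenerate, and it may have negative entries, as for a treatment effect. Boundedness is tacit in NYY, whose bound could otherwise be infinite. The value of $\pi$ under a law $Q$ of $Z$ is
$$V(Q)=\mathbb E_Q\Big[\sum_a\pi_a\,\mathbb E_Q[Y|X,D_a=1]\Big].$$
Our target is $V=V(P)=\mathbb E[\theta(X)]$, where $\theta=\sum_a\pi_a\mu_a$.

For a candidate score $q$ bounded away from zero, define
$$\psi_q(Z)=\sum_a\pi_a\Big\{\mu_a+\frac{D_a}{q_a}(Y-\mu_a)\Big\},\qquad \psi=\psi_p .$$
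The functions $\mu_a$ are always those of $P$.

Suppose that $Q$ has logging policy $q$, and that $Y$ and the $\mu_a$ are $Q$-integrable. Under $Q$, the term in braces has conditional mean $\mathbb E_Q[Y|X,D_a=1]$ given $X$. Under $P$, it has conditional mean $\mu_a$. Subtracting gives our identity, which has no remainder:
$$V(Q)-V=\mathbb E_Q[\psi_q]-\mathbb E[\psi_q].\tag{1}$$

## 3 Efficient Value Estimation

Given a score estimator $\hat p$, the estimators of NYY are
$$\hat V=\mathbb P_T\Big[\sum_a\frac{\pi_aD_aY}{\hat p_a}\Big],\qquad \hat V_{SN}=\hat V\Big/\mathbb P_T\Big[\sum_a\frac{\pi_aD_a}{\hat p_a}\Big].$$
The second is used only when $\sum_a\pi_a=1$. We keep their two assumptions.

**Assumption 1.** There is $\underline p>0$ with $p_a(x)\ge\underline p$ for all $a$ and $x$.

**Assumption 2.** Each $Y(a)$ is square integrable.

Thus $\psi$ is square integrable. Since $\mathbb E[\psi|X]=\theta$ and $D_aD_b=0$ for $a\ne b$, its mean is $V$ and its variance is
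$$\Sigma=\mathbb E\Big[\sum_a\frac{\pi_a^2\sigma_a^2}{p_a}+(\theta-V)^2\Big].$$

**Lemma 1 (Efficiency Bound).** *Under Assumptions 1 and 2, $\Sigma$ is the semiparametric efficiency bound for $V$.*

Appendix A defines the bound, and Appendix B proves all our results, including this lemma.

We now state the regularity conditions. Let $\mathcal S$ be the vector space of bounded measurable functions $s(Z)$ with $\mathbb E[s]=0$. For $s\in\mathcal S$ and large $T$, let $Q_{T,s}$ have density $1+s/\sqrt T$ with respect to $P$. Consider two properties of an estimator $\check V$.

- **(L) Asymptotic linearity.** Under $P$, $\check V-V=\mathbb P_T[\phi]+o_p(T^{-1/2})$ for some unspecified $\phi$ with mean zero and finite variance.
- **(U) Locally uniform $\sqrt T$-consistency.** There is $M<\infty$ such that, for every $s\in\mathcal S$,
$$\liminf_{T\to\infty}\ Q_{T,s}^{\,T}\big(\sqrt T\,|\check V-V(Q_{T,s})|\le M\big)\ge\tfrac12 .$$

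Condition (L) is how the two-step theory cited by NYY delivers asymptotic normality. Condition (U) expresses that the method is nonparametric: it stays accurate in whichever direction the law moves. It follows from the usual *regularity*, which requires $\sqrt T(\check V-V(Q_{T,s}))$ to have one limit distribution for all $s$.

**Theorem 1 (Efficient Estimators).** *Let Assumptions 1 and 2 hold, let $\hat p$ be any score estimator, and let $\check V$ be $\hat V$ or $\hat V_{SN}$. If (L) and (U) hold, then*
$$\check V=\mathbb P_T[\psi]+o_p(T^{-1/2}),\tag{2}$$
*and hence $\sqrt T(\check V-V)\rightsquigarrow\mathcal N(0,\Sigma)$. Conversely, (2) implies (L) and (U).*

Expansion (2) is the standard characterization of efficiency (van der Vaart 1998, Lemma 25.23). By the converse, the hypotheses exclude no score estimator that yields an efficient value estimator.

### 3.1 Inefficient Value Estimation

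Consistency of $\hat p$ is not enough, even with a rate faster than $T^{-1/4}$ and an asymptotically normal $\hat V$. Take two actions, $X$ uniform on $\{-1,1\}$, $p_1\equiv1/2$, and $Y(0)=Y(1)=X$. Let $\pi$ always choose action 1. Then $\psi=X$, $V=0$, and $\Sigma=1$. In both examples below the denominator of $\hat V_{SN}$ tends to one in probability. Because $V=0$, the two estimators then have the same limit distribution.

**Example 1 (A Hodges-type score).** Estimate $p_1(\pm1)$ by the two cell frequencies, but report $1/2$ if both are within $T^{-1/3}$ of $1/2$. The error is $O_p(T^{-1/3})$ under every logging policy. Under $P$, with probability tending to one, $\hat V=\mathbb P_T[2XD_1]$. So (L) holds, but the asymptotic variance is 2.

**Example 2 (A half-sample score).** Use the cell frequencies from rounds $t\le T/2$. Expanding $1/\hat p_1$ around $\hat p_1=1/2$ gives
$$\begin{aligned}\hat V&=\mathbb P_T[2XD_1]-\sum_{x=\pm1}x\big(\hat p_1(x)-\tfrac12\big)+o_p(T^{-1/2})\\&=\frac2T\Big(\sum_{t\le T/2}X_tD_{t0}+\sum_{t>T/2}X_tD_{t1}\Big)+o_p(T^{-1/2}).\end{aligned}$$
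The asymptotic variance is again 2. Under $Q_{T,s}$, $\sqrt T$ times the leading term has mean tending to $\mathbb E[\psi s]$ and variance at most 4. Hence (U) holds, by Chebyshev's inequality and (4)–(5) in Appendix B.

Neither condition can therefore be dropped.

### 3.2 Which Score Estimators Are Efficient?

Let $\mathcal H_T$ be a nonrandom linear space of $\mathbb R^{m+1}$-valued functions of $x$, with dimension $k_T$. NYY's two sieve estimators can be written as follows. In each case $\eta$ is the function that the sieve should approximate.

1. **Least squares.** $\hat p=\hat h$ minimizes $\mathbb P_T|D-h|^2$ over $\mathcal H_T$. Put $\eta=p$.
2. **Logit.** $\mathcal H_T=\mathcal R_T^{m+1}$ for a linear space $\mathcal R_T$ of scalar functions, and $\hat p_a=e^{\hat h_a}/\sum_be^{\hat h_b}$, where $\hat h\in\mathcal H_T$ maximizes the likelihood of the actions. Put $\eta_a=\log(p_a/p_0)$.

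In both cases the first-order conditions are
$$\mathbb P_T[h'(D-\hat p)]=0\qquad\text{for all }h\in\mathcal H_T.\tag{3}$$
Let $d_T(v)$ be the $L^2(P)$ distance from $v$ to $\mathcal H_T$.

**Theorem 2 (Sieve Scores).** *Let Assumptions 1 and 2 hold. Let $\hat p$ be either sieve estimator, existing with probability tending to one. Suppose that*

1. *$\rho:=\max_{t\le T}|\hat p(X_t)-p(X_t)|=o_p(T^{-1/4})$ and $k_T=O(\sqrt T)$;*
2. *$d_T(g)\{1+\sqrt T\,d_T(\eta)\}\to0$ for $g=(\pi_a\mu_a/p_a)_a$.*

*Then $\hat V$ satisfies (2). So does $\hat V_{SN}$ if condition 2 also holds for $g=(\pi_a/p_a)_a$.*

The rate in condition 1 is the one NYY require, here measured uniformly over the sample. Suppose the sieve approximates every square-integrable function and $d_T(\eta)=O(T^{-1/2})$. Then condition 2 holds for all policies and rewards, with no smoothness of $\pi$ or $\mu$. This matters because a policy that picks the best action is typically discontinuous.

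## 4 Conclusion

Identity (1) yields both the efficiency bound (Lemma 1) and its attainment (Theorem 1). The conditions for attainment are necessary, and consistency of the score cannot replace them. For sieve scores, efficiency follows from the first-order conditions (Theorem 2). Whether a particular forest or boosting algorithm satisfies (L) and (U) is a separate question, which we do not address.

## Appendices

## A Defining the Efficiency Bound

We follow Bickel et al. (1993). Let $\{P_\beta\}$ be a regular parametric submodel passing through $P$ at $\beta=0$. Write $f_\beta$ for its densities with respect to a measure $\nu$, and $f=f_0$. Regularity provides a score vector $S$, with $\mathbb E[S]=0$ and $\mathbb E[SS']$ finite and nonsingular, such that
$$\sqrt{f_\beta}-\sqrt f=\tfrac12\beta'S\sqrt f+o(|\beta|)\quad\text{in }L^2(\nu).$$
The Cramér–Rao bound of the submodel is $\dot V'\,\mathbb E[SS']^{-1}\dot V$, where $\dot V$ is the gradient of $V(P_\beta)$ at zero. The *semiparametric efficiency bound* is the supremum of these bounds.

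We admit submodels along which the logging policies stay uniformly bounded away from zero and the second moments of $Y$ and $\mu_a(X)$ stay bounded. This convention takes the place of NYY's differentiation under the integral sign. Admitting more submodels could only raise the supremum, so $\Sigma$ would remain a lower bound.

## B Proofs

*Proof of Lemma 1.* Let $q_\beta$ be the logging policy of $P_\beta$. The functions $u_\beta=\psi_{q_\beta}(\sqrt{f_\beta}+\sqrt f)$ are bounded in $L^2(\nu)$. Put $U_\beta=u_\beta/\sqrt f$ on $\{f>0\}$. By (1),
$$V(P_\beta)-V=\int u_\beta(\sqrt{f_\beta}-\sqrt f)\,d\nu=\tfrac12\beta'\,\mathbb E[U_\beta S]+o(|\beta|).$$
With $b(X)$ the sign of $q_{\beta a}-p_a$,
$$\mathbb E|q_{\beta a}-p_a|=\int b\,(q_{\beta a}-D_a)(f-f_\beta)\,d\nu\le\int|f-f_\beta|\,d\nu\to0 .$$
So $q_\beta\to p$ and $f_\beta/f\to1$ in $P$-probability, and therefore $U_\beta\to2\psi$ in $P$-probability. Since $U_\beta$ is bounded in $L^2(P)$, the products $U_\beta S$ are uniformly integrable by Cauchy–Schwarz. Hence $\dot V=\mathbb E[\psi S]$.

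The Cramér–Rao bound is thus the squared norm of the projection of $\psi-V$ on the span of $S$, which is at most $\Sigma$. For nonzero $s\in\mathcal S$, the submodel $(1+\beta s)P$ has score $s$. As $s\to\psi-V$ in $L^2(P)$, its bound tends to $\Sigma$. ∎

*Proof of Theorem 1.* Assume (L). Fix $s\in\mathcal S$ and write $Q=Q_{T,s}$. Its logging policy
$$q_a=\frac{\mathbb E[D_a(1+s/\sqrt T)|X]}{\mathbb E[1+s/\sqrt T|X]}$$
tends to $p_a$ uniformly. By (1) and dominated convergence,
$$\sqrt T\,(V(Q)-V)=\mathbb E[\psi_qs]\to\mathbb E[\psi s].\tag{4}$$
For any event $A$, Cauchy–Schwarz gives
$$Q^T(A)^2\le(1+\mathbb E[s^2]/T)^T\,P^T(A)\le e^{\mathbb E[s^2]}P^T(A).\tag{5}$$
So the remainder in (L) is also negligible under $Q$. Since $\sqrt T\,\mathbb E_Q[\phi]=\mathbb E[\phi s]$, under $Q$ we have
$$\sqrt T\,(\check V-V(Q))=\mathbb E[(\phi-\psi)s]+N_T+o_p(1),\tag{6}$$
where $N_T=\sqrt T(\mathbb P_T[\phi]-\mathbb E_Q[\phi])$. For large $T$, $N_T$ has mean zero and variance at most $2\mathbb E[\phi^2]$. By Chebyshev's inequality, $|N_T|\le c:=(8\mathbb E[\phi^2])^{1/2}$ with probability at least $3/4$.

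Now assume (U) as well. For large $T$, with positive probability three things hold together: the left side of (6) is at most $M$ in absolute value, $|N_T|\le c$, and the remainder is at most 1 in absolute value. Therefore
$$|\mathbb E[(\phi-\psi)s]|\le M+c+1 .$$
The right side does not depend on $s$. Replacing $s$ by $\lambda s$ and letting $\lambda\to\infty$ gives $\mathbb E[(\phi-\psi)s]=0$. This holds for every centered indicator $s$, so $\phi-\psi$ is almost surely constant. Taking means gives $\phi=\psi-V$, which is (2). The central limit theorem gives the normal limit.

Conversely, (2) is (L) with $\phi=\psi-V$. The first term on the right of (6) then vanishes, so (U) holds with $M=c+1$. ∎

*Proof of Theorem 2.* We work on the event that $\hat p$ exists and $\rho\le\underline p/2$. It depends only on contexts and actions, and its probability tends to one. Identify functions with their values on the sample, and write
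$$\langle u,v\rangle=\mathbb P_T[u'v],\qquad \|u\|^2=\langle u,u\rangle,\qquad e=D-p,\qquad\delta=\hat p-p .$$
Let $g_a=\pi_a\mu_a/p_a$ and $G=\operatorname{diag}(g_a/p_a)$. Note that $\|g\|=O_p(1)$ and $\rho^2=o_p(T^{-1/2})$.

*Step 1: Reduction to two terms.* By the definition of $\psi_q$,
$$\hat V=\mathbb P_T[\psi_{\hat p}]+\mathbb P_T\Big[\sum_a\frac{\pi_a\mu_a}{\hat p_a}(D_a-\hat p_a)\Big].$$
Given all contexts and actions, $\sqrt T\,\mathbb P_T[\psi_{\hat p}-\psi]$ has mean zero and variance
$$\mathbb P_T\Big[\sum_aD_a\pi_a^2\sigma_a^2(1/\hat p_a-1/p_a)^2\Big]=O_p(\rho^2),$$
so it is $o_p(1)$. Also, $\pi_a\mu_a/\hat p_a=g_a-g_a\delta_a/p_a+O(|g_a|\delta_a^2)$, and $D-\hat p=e-\delta$ is bounded. Hence
$$\hat V-\mathbb P_T[\psi]=\langle g,D-\hat p\rangle-\langle G\delta,e\rangle+O\big(\mathbb P_T[|g||\delta|^2]\big)+o_p(T^{-1/2}).\tag{7}$$
The third term is $O_p(\rho^2)$. It remains to bound the two inner products.

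*Step 2: A common form for both estimators.* We claim that
$$\delta=W(\hat h-\eta+r),\qquad\max_t|r(X_t)|=O(\rho^2),\tag{8}$$
for a symmetric matrix function $W(X)$ with $\mathbb V[e|X]\preceq W\preceq I$.

For least squares, take $W=I$ and $r=0$. For the logit, take $W=\operatorname{diag}(p)-pp'=\mathbb V[e|X]$. Since $\sum_a\delta_a=0$, we have $\delta=W(\delta_a/p_a)_a$. Moreover, $\delta_a/p_a=\log(\hat p_a/p_a)+O(\rho^2)$. This logarithm equals $\hat h_a-\eta_a$ plus a term that does not depend on $a$, and $W$ annihilates vectors with equal entries. This proves (8).

*Step 3: Project the noise.* The space $GW(\mathcal H_T+\mathbb R\eta)$ depends only on the contexts and has dimension at most $k_T+1$. Let $\Pi$ be the orthogonal projection on it. Given the contexts, the stacked vector $e$ has mean zero and covariance at most $I$. Therefore
$$\mathbb E\|\Pi e\|^2\le\mathbb E[\operatorname{tr}\Pi]/T\le(k_T+1)/T=O(T^{-1/2}).$$
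By (8), $u=G\delta-GWr$ lies in this space, with $\|u\|=O_p(\rho)$ and $\|GWr\|=O_p(\rho^2)$. Thus
$$|\langle G\delta,e\rangle|\le\|u\|\,\|\Pi e\|+\|GWr\|\,\|e\|=O_p(\rho T^{-1/4}+\rho^2)=o_p(T^{-1/2}).$$

*Step 4: Project $g$.* Write $\|v\|_W^2=\langle v,Wv\rangle$. Choose $h\in\mathcal H_T$, as a function of the contexts, to minimize $\|g-h\|_W$, and put $w=g-h$. Then $\langle w,Wv\rangle=0$ for all $v\in\mathcal H_T$. Comparing $h$ with the best $L^2(P)$ approximation to $g$, Markov's inequality gives $\|w\|_W=O_p(d_T(g))$.

Let $h^*\in\mathcal H_T$ be the best $L^2(P)$ approximation to $\eta$. By (3), (8), and $\langle w,W(\hat h-h^*)\rangle=0$,
$$\langle g,D-\hat p\rangle=\langle w,e-\delta\rangle=\langle w,e\rangle-\langle w,W(h^*-\eta+r)\rangle .$$
Given the contexts, the first term has mean zero and variance at most $\|w\|_W^2/T$. The second is at most $\|w\|_W(\|h^*-\eta\|+\|r\|)$ in absolute value. Hence
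$$\langle g,D-\hat p\rangle=O_p\big(d_T(g)\{T^{-1/2}+d_T(\eta)+\rho^2\}\big)=o_p(T^{-1/2}).$$
With (7) and Step 3, this proves (2) for $\hat V$.

*Step 5: Self-normalization.* When $V\neq0$, it is not enough that the denominator of $\hat V_{SN}$ tends to one. But the denominator is $\hat V$ for the constant reward $Y\equiv1$, for which $\psi\equiv1$. By what we have just proved, it equals $1+o_p(T^{-1/2})$. So $\hat V_{SN}=\hat V+o_p(T^{-1/2})$. ∎
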